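\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\RX}{\mathcal{R}_{\mathcal{X}}}
\newcommand{\RY}{\mathcal{R}_{\mathcal{Y}}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Accelerated Rates for Robust Matrix Recovery Problems\\ with Low-Rank SVD Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

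\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a $\beta$-smooth and strongly convex loss of $X+Y$, where $X$ is controlled by the nuclear norm and $Y$ lies in a convex set of diameter $D$, as in Robust PCA. Garber, Kaplan and Sabach proved the rate $O(\beta D^2/t)$ using one SVD of rank $r=\rank(X^*)$ per iteration. We show that one SVD of rank $k\ge 11r$ per iteration gives the rate
\[
O\left(\frac{\beta D^2}{t^2}+\frac{\beta\min\{rD^2,\ D_{\nuc}^2,\ D^4/\sigma^2\}}{kt}\right),
\]
where $D_{\nuc}$ is the diameter in nuclear norm and $\sigma$ is the smallest nonzero singular value of $X^*$. Lower bounds show that the dependence on $D,r,\sigma,k$ and $t$ is optimal. When the set is strongly convex, we improve their rate $O(1/t^2)$ to the optimal $O(1/t^4)$, using one linear minimization and one SVD of rank $11r$ per iteration. The results need no incoherence, strict complementarity or warm start.
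\end{abstract}

\section{Introduction}

This paper is concerned with the convex problem
\begin{equation}\label{eq:model}
\min\left\{f(X,Y):=g(X+Y)+\RX(X)+\RY(Y):\ X,Y\in\mathbb{R}^{m\times n}\right\}.
\end{equation}
Here $g$ is $\beta$-smooth and $\alpha$-strongly convex, $\RX$ is a nuclear-norm constraint or penalty, and $\RY$ is a closed convex function, typically the indicator $\iota_{\mY}$ of a set $\mY$ of Euclidean diameter $D$. The leading example is \emph{Robust PCA},
\begin{equation}\label{eq:rpca}
\min\left\{\tfrac12\|X+Y-M\|_F^2:\ \|X\|_{\nuc}\le\tau,\ \|Y\|_1\le s\right\}.
\end{equation}
The cost of a first-order method for such problems is dominated by the singular value decompositions (SVDs) that update $X$. A method should therefore be judged both by its rate and by the rank of these SVDs.
\medskip

With full SVDs, FISTA \cite{FISTA} converges at rate $O(1/t^2)$. With rank-one SVDs, the conditional gradient method \cite{Jaggi} converges at rate $O(1/t)$, and its constant involves the larger of the two feasible sets. Building on \cite{AHHL}, Garber, Kaplan and Sabach \cite{GKS} gave a method whose SVDs have the rank $r$ of an optimal $X^*$. Their main theorem is the rate $O(\beta D^2/t)$, which does not involve the size of the nuclear-norm ball. They also obtained the rate $O(1/t^2)$ when $\mY$ is strongly convex, and a non-accelerated linear rate when $\RY$ is strongly convex. As far as we know, these are still the best rates for Problem \eqref{eq:model} with low-rank SVDs and no further assumptions.
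\medskip

Later work bears on the question in three ways. First, the analysis of \cite{GKS} treats the SVD as what is now called a weak proximal oracle, and Garber \cite{GarberWPO} proved that, under quadratic growth, methods limited to this oracle cannot be accelerated in general. Second, acceleration with low-rank SVDs is possible after a burn-in phase if the gradient at the optimum has a spectral gap \cite{GarberAcc}. No such gap exists when, for example, the optimal value of \eqref{eq:rpca} is zero. Third, for a \emph{single} block constrained to a strongly convex set, Pokutta \cite{Pokutta} showed that the optimal rate with linear minimizations is $\Theta(1/t^4)$; Grimmer and Liu \cite{GL} obtained the upper bound for $\alpha=\beta$. These results do not apply to \eqref{eq:model}, since the sum of $\mY$ and a nuclear-norm ball is in general not strongly convex.
\medskip

We improve all three rates of \cite{GKS} by a sharper estimate of the error caused by truncating the SVD. Write $\sigma$ for the smallest nonzero singular value of $X^*$, and $k$ for the rank of the SVDs. In informal terms, the results are the following.
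\begin{enumerate}
\item For an arbitrary compact convex set $\mY$ we obtain the rate displayed in the abstract. Up to constants it is never worse than $\beta D^2/t$. For Problem \eqref{eq:rpca}, the coefficient of $1/t$ drops from $s^2$ to $\min\{s^2,s^4/\sigma^2\}/k$, which tends to zero as the signal grows. The theorem also covers solutions that are not of low rank, and a variant replaces the diameters by the initial distance to $Y^*$.
\item For a strongly convex set $\mY$ we obtain the rate $O(1/t^4)$ with $k=11r$ and one linear minimization over $\mY$ per iteration.
\item For a $\delta$-strongly convex $\RY$, the factor $\beta/\delta$ in front of $\log(1/\varepsilon)$ becomes $\sqrt{\beta/\delta}$.
\item We prove that both terms in the first result are necessary. In particular, for general $\mY$ and fixed $k$, the $1/t$ term cannot be removed.
\end{enumerate}
Table \ref{tab} compares the bounds. The theorems of \cite{GKS} are stated for general norms and general $\RX$. We treat the nuclear-norm case, which motivates them, and our SVD ranks are larger by a constant factor. As in \cite{GKS}, truncated SVDs are assumed to be exact.

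\begin{table}[ht]\renewcommand{\arraystretch}{1.6}
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}\hline
&\multicolumn{2}{c|}{Garber, Kaplan, Sabach \cite{GKS}}&\multicolumn{2}{c|}{This paper}\\\hline
setting&rate&SVD rank&rate&SVD rank\\\hline
$\tau\gg s$&$s^2/t$&$r$&$\frac{s^2}{t^2}+\frac{\min\{s^2,\,s^4/\sigma^2\}}{kt}$&any $k\ge11r$\\\hline
$\tau\ll s$&$\tau^2/t$&$1$&$\frac{\tau^2}{t^2}+\frac{\tau^2}{kt}$&any $k\ge1$\\\hline
$\mY$ is $\gamma$-strongly convex&$1/(\gamma^2t^2)$&$r$&$1/(\gamma^2t^4)$&$11r$\\\hline
$\RY=\lambda_1\|\cdot\|_1+\lambda_2\|\cdot\|_F^2$&$e^{-\Theta(\lambda_2t)}$&$r$&$e^{-\Theta(\sqrt{\lambda_2}t)}$&$O(r)$\\\hline
\end{tabular}
\caption{Rates for Problem \eqref{eq:rpca} and its variants, with $\lambda_2\le1$. Constants and initial phases are omitted.}\label{tab}
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\nuc}$ for the Frobenius, spectral and nuclear norms. Smoothness and strong convexity refer to $\|\cdot\|$, and $\kappa:=\beta/\alpha$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, extended by zeros, and $\tail_r(A):=\sum_{i>r}\sigma_i(A)$.

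\subsection{Strongly convex sets}

\begin{definition}[strongly convex set]
A compact convex set $\mY$ is $\gamma$-strongly convex if, for all $W,Y\in\mY$ and $u\in[0,1]$, it contains the ball with center $(1-u)W+uY$ and radius $u(1-u)\frac{\gamma}{2}\|Y-W\|^2$.
\end{definition}

Suppose that $W$ minimizes $\ip{S,\cdot}$ over such a set. Comparing $W$ with the minimizer over the above ball and letting $u\to0$ gives the standard inequality
\begin{equation}\label{eq:scset}
\ip{S,Y-W}\ge\frac{\gamma}{2}\|S\|\,\|Y-W\|^2\qquad\text{for all }Y\in\mY.
\end{equation}
Applied to a diametral pair $W,Y$ and $S=Y-W$, it shows that $D\le2/\gamma$.

\subsection{A spectral measure of perturbations}

Fix an integer $0\le r\le\min\{m,n\}$ and a number $\sigma\ge0$. Let $\psi$ be the Huber function on $[0,\infty)$, equal to $x^2/\sigma$ for $x<\sigma$ and to $2x-\sigma$ for $x\ge\sigma$, and let $\psi'$ be its right derivative. For a matrix with SVD $E=\sum_i\sigma_i(E)u_iw_i^\top$, define
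\[
N(E):=\sum_{i\le r}\psi(\sigma_i(E)),\qquad N'(E):=\sum_{i\le r}\psi'(\sigma_i(E))\,u_iw_i^\top .
\]

\begin{lemma}\label{lem:N}
For all matrices $E,F$ the following hold, where division by $\sigma=0$ gives $+\infty$.
\begin{enumerate}
\item[(a)] $N(F)\ge N(E)+\ip{N'(E),F-E}$ and $\|N'(E)\|\le2\sqrt r$. Hence $N$ is convex and $2\sqrt r$-Lipschitz.
\item[(b)] $N(E)\le\min\{2\sqrt r\|E\|,\ 2\|E\|_{\nuc},\ \|E\|^2/\sigma,\ r\|E\|_{\op}^2/\sigma\}$.
\item[(c)] $N(E+F)\le2N(E)+2N(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $c_i=\psi'(\sigma_i(E))$ are nonincreasing and lie in $[0,2]$. Convexity of $\psi$ gives $N(F)-N(E)\ge\sum_{i\le r}c_i(\sigma_i(F)-\sigma_i(E))$. Von Neumann's trace inequality gives $\sum_{i\le r}c_i\sigma_i(F)\ge\ip{N'(E),F}$, with equality for $F=E$. This proves (a). Part (b) follows from $\psi(x)\le\min\{2x,x^2/\sigma\}$. Part (c) follows from convexity and $\psi(2x)\le4\psi(x)$.
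\end{proof}

\section{Algorithm and Results}

The following assumption is in force for the rest of the paper.

\begin{assumption}
The function $g$ is $\beta$-smooth and $\alpha$-strongly convex, and $\RY$ is proper, lower semicontinuous and convex. For some $\omega\ge0$ and $\tau\in[0,\infty]$,
\[
\RX(X)=\omega\|X\|_{\nuc}+\iota_{\mX}(X),\qquad \mX=\{X:\|X\|_{\nuc}\le\tau\}.
\]
Problem \eqref{eq:model} has an optimal solution.
\end{assumption}

We fix an optimal solution $(X^*,Y^*)$, which need not be unique, and denote the optimal value by $f^*$. The block $X$ is updated by the following operator.

\begin{definition}[thresholding operator]\label{def:T}
Let $k\ge1$, $\lambda>0$, and let $A=\sum_i\sigma_i(A)u_iw_i^\top$ be an SVD. For $\mu\ge0$ put
\[
x_i=\max\{\sigma_i(A)-\mu,0\}\quad(i\ge1),\qquad v_i=\tfrac12\Big(x_i+\sqrt{x_i^2-x_k^2}\Big)\quad(i\le k).
\]
Take the smallest $\mu\ge\omega/\lambda$ for which $\sum_{i\le k}v_i\le\tau$, and set $\mathcal{T}_{k,\lambda}(A):=\sum_{i\le k}v_iu_iw_i^\top$.
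\end{definition}

Each $v_i$ is continuous and nonincreasing in $\mu$ and vanishes for large $\mu$. The operator is therefore well defined, and it is computed by one rank-$k$ SVD and a scalar search. The map $x\mapsto v$ is the reciprocal thresholding of Liu and Barber \cite{LB}, applied here after the usual soft thresholding.

\begin{algorithm}[ht]
\caption{Alternating method with reciprocal thresholding}\label{alg}
\begin{algorithmic}[1]
\STATE input: $(X_1,Y_1)\in\dom f$, $W_0\in\dom\RY$, a rank $k$, step-sizes $\eta_t\in(0,1/(2\kappa)]$
\FOR{$t=1,2,\ldots$}
\STATE $Z_t=X_t+Y_t$, \ $\nabla_t=\nabla g(Z_t)$, \ $\lambda_t=2\beta\eta_t$
\STATE choose a prediction $\widehat W_t$
\STATE $V_t=\mathcal{T}_{k,\lambda_t}\big(Z_t-\widehat W_t-\nabla_t/\lambda_t\big)$
\STATE $G_t=\nabla_t+\lambda_t(V_t+\widehat W_t-Z_t)$
\STATE choose $W_t\in\dom\RY$
\STATE $(X_{t+1},Y_{t+1})=(1-\eta_t)(X_t,Y_t)+\eta_t(V_t,W_t)$
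\ENDFOR
\end{algorithmic}
\end{algorithm}

We use three rules for the two choices in Algorithm \ref{alg}.
\begin{itemize}
\item[(P)] \emph{Proximal rule.} Take $\widehat W_t=W_{t-1}$ and
\begin{equation}\label{eq:prox}
W_t=\argmin_W\Big\{\RY(W)+\ip{G_t,W}+\frac{\lambda_t}{2}\|W-\widehat W_t\|^2\Big\}.
\end{equation}
\item[(A)] \emph{Anchored rule.} With $F=W_{t-1}-W_0$, take $\widehat W_t=W_{t-1}-\frac{12N(F)}{k-10r}N'(F)$, and define $W_t$ by \eqref{eq:prox}. This costs one more SVD, of rank $r$.
\item[(L)] \emph{Linear rule}, for $\RY=\iota_{\mY}$. Take $\widehat W_t=W_{t-1}$ and $W_t\in\argmin_{W\in\mY}\ip{S_t,W}$, where $S_t=\sum_{i\le t}\eta_iG_i$.
\end{itemize}

The quadratic model centered at the sum $Z_t$, followed by a convex combination, is taken from \cite{GKS}. For a squared-distance loss and exact proximal maps, it is known that alternating steps on two blocks can be accelerated \cite{CP}. Linear minimization against averaged gradients, as in (L), appears in \cite{Lan}. The main new ingredient is Lemma \ref{lem:key}, which allows us to bound the truncation error in terms of $N(\widehat W_t-Y^*)$.

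\subsection{Overview of the main results}

We first give simplified statements, in which $r=\rank(X^*)\ge1$ and $\sigma=\sigma_r(X^*)$. Full statements, including step-sizes and restarts, appear in Sections \ref{sec:analysis} and \ref{sec:lower}.

\begin{theorem}\label{thm:main}
Let $\RY=\iota_{\mY}$, where $\mY$ has diameter $D$ in Frobenius norm and $D_{\nuc}$ in nuclear norm, and let $k\ge11r$. After a logarithmic number of runs of length $O(\kappa)$, Algorithm \ref{alg} with rule (P) converges at rate
\[
O\left(\frac{\beta D^2}{t^2}+\frac{\beta\min\{rD^2,\ D_{\nuc}^2,\ D^4/\sigma^2\}}{kt}\right).
\]
For arbitrary $\RY$ and $k\ge106r$, rule (A) attains this rate with $D$ and $D_{\nuc}$ replaced by the corresponding distances from the initial point to $Y^*$.
\end{theorem}

\begin{theorem}\label{thm:set}
Let $\RX=\iota_{\mX}$ and $\RY=\iota_{\mY}$, where $\mY$ is $\gamma$-strongly convex, and let $k\ge11r$. A restarted version of Algorithm \ref{alg} with rule (L) has error $O(\beta^2/(\alpha\gamma^2t^4))$ for all sufficiently large $t$.
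\end{theorem}

\begin{remark}
The exponent $4$ is optimal already without the block $X$. For fixed parameters with $\gamma D<2$, every method that uses $t$ gradients and linear minimizations has worst-case error $\Omega(1/t^4)$ \cite[Theorem 3.2]{Pokutta}.
\end{remark}

\begin{theorem}\label{thm:reg}
Let $\RY$ be $\delta$-strongly convex and let $k\ge106r$. Restarting Algorithm \ref{alg} with rule (A) gives error $\varepsilon$ in $O((\kappa+\sqrt{\beta/\delta})\log(1/\varepsilon))$ iterations, plus a term independent of $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider deterministic methods that make $t$ projections onto, or linear minimizations over, $\mY$ and return a matrix $X$ of rank at most $kt$, where $k\ge r$. Over instances in which $X^*$ has at most $r$ nonzero singular values, all at least $\sigma$, their worst-case error is
\[
\Omega\left(\frac{\beta D^2}{t^2}+\frac{\beta\min\{rD^2,\ D^4/\sigma^2\}}{kt}\right).
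\]
\end{theorem}

\subsection{Consequences for Robust PCA}

\subsubsection{One method for both signal-to-noise regimes}
For Problem \eqref{eq:rpca}, step \eqref{eq:prox} is a projection onto an $\ell_1$-ball and takes nearly linear time. Since $\|Y\|_{\nuc}\le\|Y\|_1$, we have $D\le D_{\nuc}\le2s$. Let the initial point $Y_0$ be the projection of $M$ onto $\mY$. As $Y^*$ is the projection of $M-X^*$, we get $\|Y_0-Y^*\|\le\min\{\tau,2s\}$. For $k\ge11\,\rank(X^*)$, Theorem \ref{thm:mainfull} below applies both with $r=\rank(X^*)$ and with $r=0$. It yields the rate
\[
O\left(\frac{\min\{\tau,s\}^2}{t^2}+\frac{\min\{\tau,\ s,\ s^2/\sigma\}^2}{kt}\right).
\]

\subsubsection{Total number of singular vectors}
The gain remains when every computed pair of singular vectors is counted. Apart from the initial phases, the bound of \cite{GKS} for $\tau\gg s$ amounts to $O(rs^2/\varepsilon)$ pairs. With $k=11r$, ours amounts to
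\[
O\left(\frac{rs}{\sqrt\varepsilon}+\frac{\min\{s^2,\ s^4/\sigma^2\}}{\varepsilon}\right),
\]
so the coefficient of $1/\varepsilon$ no longer grows with the rank.

\subsubsection{Many corrupted entries}
Started at $Y_0=0$ with $k=106r$, rule (A) has rate $O(\|Y^*\|^2/t^2+r\|Y^*\|_{\op}^4/(\sigma^2t))$, by Theorem \ref{thm:mainfull} and Lemma \ref{lem:N}(b). As an illustration, let $m=n$ and $\sigma=\Omega(n)$. Suppose that $Y^*$ has $\Theta(n^2)$ nonzero entries, all equal to $\pm1$, and spectral norm $O(\sqrt n)$, as is typical for random signs. Then $s^2/t$ is of order $n^4/t$, while the new rate is $O(n^2/t^2+r/t)$.

\subsubsection{Other models of sparsity}
Two substitutes for the $\ell_1$-ball are proposed in \cite{GKS}. One is an $\ell_p$-ball with $1<p\le2$, which is strongly convex \cite{GH} and falls under Theorem \ref{thm:set}. The other is the elastic net, which falls under Theorem \ref{thm:reg}. In both cases $W_t$ has a closed form.

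\section{Convergence Analysis}\label{sec:analysis}

In this section $r$ is any integer with $0\le r\le\min\{m,n\}$ and $10r<k$. The number $\sigma\ge0$ is any lower bound on $\sigma_r(X^*)$, and is arbitrary if $r=0$. We do not assume that $X^*$ has rank $r$ unless we say so. Put
\[
K:=k-10r,\qquad \Delta(E):=N(E)+\tail_r(X^*),\qquad Z^*:=X^*+Y^*,\qquad h_t:=f(X_t,Y_t)-f^*.
\]

For the exact proximal map, the left-hand side in the next lemma would be nonpositive. For $\RX=0$ and $\rank(X^*)\le r$, a bound of order $\lambda\frac rk\|V-X^*\|^2$ is due to \cite{LB}. The role of $1/\sigma_r$ as the curvature of a rank constraint appears in \cite{BH}. The lemma combines the two effects.

\begin{lemma}\label{lem:key}
For every matrix $A$ and every $\lambda>0$, the matrix $V=\mathcal{T}_{k,\lambda}(A)$ satisfies
\[
\RX(V)-\RX(X^*)+\lambda\ip{A-V,X^*-V}\le\frac{\lambda\,\Delta(V-X^*)^2}{k-2r}.
\]
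\end{lemma}
\begin{proof}
Use the notation of Definition \ref{def:T}, with $v_i=0$ for $i>k$. Let $\theta=x_k$ and $R=\sum_i(x_i-v_i)u_iw_i^\top$. The matrix $A-V-R=\sum_i\min\{\sigma_i(A),\mu\}u_iw_i^\top$ has spectral norm at most $\mu$, and its inner product with $V$ is $\mu\|V\|_{\nuc}$. Hence
\[
\lambda\ip{A-V-R,X^*-V}\le\lambda\mu\big(\|X^*\|_{\nuc}-\|V\|_{\nuc}\big)\le\RX(X^*)-\RX(V).
\]
The second inequality holds because either $\lambda\mu=\omega$, or $\lambda\mu>\omega$ and $\|V\|_{\nuc}=\tau$. It remains to bound $\ip{R,X^*-V}$.

For $i\le k$ we have $v_i(x_i-v_i)=\theta^2/4$, and for all $i$ we have $0\le x_i-v_i\le\theta$. Therefore
\begin{equation}\label{eq:R}
\|R\|_{\op}\le\theta,\qquad\|R^\top V\|_{\op}=\|VR^\top\|_{\op}=\theta^2/4,\qquad\ip{R,V}=k\theta^2/4.
\end{equation}
Write $E:=V-X^*=E_1+E_2$, where $E_2$ is obtained by replacing each singular value $x$ of $E$ with $\min\{x,\sigma\}$. Let $X_r^*$ consist of the first $r$ terms of an SVD of $X^*$, and let $P$ project onto the corresponding $r$ right singular vectors. Put $L=E_2(X^*_r)^\dagger$. Then
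\[
\rank(L)\le r,\qquad\|L\|_{\op}\le1,\qquad LX^*=E_2P.
\]
For $\sigma>0$ these follow from $\sigma_r(X^*)\ge\sigma$, and for $\sigma=0$ they hold because $E_2=0$. Since $V-E_1=X^*+E_2$, we obtain the identity
\begin{equation}\label{eq:id}
X^*_r=(V-E_1)P-L(V-E_1)+LE_2=(VP-LV)+(LE_1-E_1P+LE_2).
\end{equation}
By \eqref{eq:R},
\[
\ip{R,VP-LV}\le\frac{\theta^2}{4}\big(\|P\|_{\nuc}+\|L\|_{\nuc}\big)\le\frac{r\theta^2}{2}.
\]
Each of $LE_1$ and $E_1P$ is the product of $E_1$ with a contraction of rank at most $r$, so its nuclear norm is at most $\sum_{i\le r}\sigma_i(E_1)$. If $\sigma=0$ then $LE_2=0$. Otherwise, with $P'$ the projection onto the row space of $L$,
\[
\|LE_2\|_{\nuc}\le\|L\|\,\|P'E_2\|\le\frac1\sigma\sum_{i\le r}\sigma_i(E_2)^2.
\]
These three bounds add up to $N(E)$. Thus the last bracket in \eqref{eq:id} has nuclear norm at most $N(E)$. Since also $\|X^*-X^*_r\|_{\nuc}=\tail_r(X^*)$, we conclude from \eqref{eq:R} that
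\[
\ip{R,X^*-V}\le\theta\,\Delta(E)-\frac{(k-2r)\theta^2}{4}\le\frac{\Delta(E)^2}{k-2r}.\qedhere
\]
\end{proof}

The next proposition moves the truncation error from the block $X$ to the block $Y$. All three upper bounds follow from it.

\begin{proposition}\label{prop}
For any choice of $\widehat W_t$ and of $W_t\in\dom\RY$, an iteration of Algorithm \ref{alg} satisfies
\begin{align*}
h_{t+1}\le{}&(1-\eta_t)h_t+\eta_t\big(\ip{G_t,W_t-Y^*}+\RY(W_t)-\RY(Y^*)\big)\\
&+\beta\eta_t^2\Big(\|W_t-\widehat W_t\|^2+\frac2K\Delta(\widehat W_t-Y^*)^2-\frac12\|V_t+W_t-Z_t\|^2\Big).
\end{align*}
\end{proposition}
\begin{proof}
We drop the index $t$. Let $\phi(U)=g(Z)+\ip{\nabla,U-Z}+\frac\lambda2\|U-Z\|^2$. Smoothness of $g$, convexity of $\RX$ and $\RY$, and the relation $\eta\lambda/2=\beta\eta^2$ give
\begin{equation}\label{eq:p1}
f(X_{t+1},Y_{t+1})\le(1-\eta)f(X,Y)+\eta\big(\phi(V+W)+\RX(V)+\RY(W)\big)-\frac{\beta\eta^2}{2}\|V+W-Z\|^2.
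\end{equation}
Put $e=\|V+\widehat W-Z^*\|$. The gradient of $\phi$ at $V+\widehat W$ is $G$. Expanding $\phi$ around this point gives
\begin{equation}\label{eq:p2}
\phi(V+W)-\phi(Z^*)=\ip{G,V-X^*}+\ip{G,W-Y^*}+\frac\lambda2\|W-\widehat W\|^2-\frac\lambda2e^2.
\end{equation}
Since $N$ is even and $2\sqrt r$-Lipschitz, $\Delta(V-X^*)\le\Delta(\widehat W-Y^*)+2\sqrt r\,e$. Apply Lemma \ref{lem:key} to $A=Z-\widehat W-\nabla/\lambda$, for which $\lambda(A-V)=-G$. Using $k-2r=K+8r$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:p3}
\ip{G,V-X^*}+\RX(V)-\RX(X^*)\le\lambda\frac{\big(\Delta(\widehat W-Y^*)+2\sqrt r\,e\big)^2}{K+8r}\le\frac\lambda K\Delta(\widehat W-Y^*)^2+\frac\lambda2e^2.
\end{equation}
Finally, $\phi(Z^*)\le g(Z^*)$ because $\lambda\le\alpha$. Substituting \eqref{eq:p2} and \eqref{eq:p3} into \eqref{eq:p1} proves the claim.
\end{proof}

We can now state and prove the complete form of Theorem \ref{thm:main}. Fix an initial point $(X_0,Y_0)\in\dom f$ and a number $C\ge f(X_0,Y_0)-f^*$. A \emph{run} is an execution of Algorithm \ref{alg} with $W_0=Y_0$ and $\eta_t=2/(t+4\kappa-1)$. The first run starts at $(X_0,Y_0)$. Every later run starts at the last iterate of the preceding one, and again uses $W_0=Y_0$.

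\begin{theorem}\label{thm:mainfull}
Perform $J\ge0$ runs of $\lceil4\kappa\rceil$ iterations, followed by one run of $T\ge1$ iterations. The last iterate $(X,Y)$ satisfies
\begin{equation}\label{eq:main}
f(X,Y)-f^*\le\frac{4^{2-J}\kappa^2C+6\beta\|Y_0-Y^*\|^2}{T^2}+\frac{4\beta\,\Xi}{T},
\end{equation}
where
\[
\Xi=\frac2K\sup_{W\in\dom\RY}\Delta(W-Y^*)^2\ \text{ for rule (P)},\qquad
\Xi=\frac{96}{K}\Delta(Y_0-Y^*)^2\ \text{ for rule (A) with }k\ge106r.
\]
\end{theorem}
\begin{proof}
Let $d_t=\|W_t-Y^*\|^2$. The optimality condition of \eqref{eq:prox} implies
\begin{equation}\label{eq:vi}
\ip{G_t+\lambda_t(W_t-\widehat W_t),W_t-Y^*}+\RY(W_t)-\RY(Y^*)\le0.
\end{equation}
Moreover, $2\ip{W_t-\widehat W_t,W_t-Y^*}=\|W_t-\widehat W_t\|^2+d_t-\|\widehat W_t-Y^*\|^2$. Proposition \ref{prop} therefore gives
\[
h_{t+1}\le(1-\eta_t)h_t+\beta\eta_t^2\Big(\|\widehat W_t-Y^*\|^2+\frac2K\Delta(\widehat W_t-Y^*)^2-d_t\Big).
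\]
We claim that
\begin{equation}\label{eq:anchor}
\|\widehat W_t-Y^*\|^2+\frac2K\Delta(\widehat W_t-Y^*)^2\le d_{t-1}+\Xi.
\end{equation}
For rule (P) this is immediate. For rule (A), let $F=W_{t-1}-Y_0$, $\nu=N(F)$, $\xi=12\nu/K$ and $\Delta_0=\Delta(Y_0-Y^*)$. Since $K\ge96r$, we have $4r\xi\le\nu/2$. Lemma \ref{lem:N}(a), applied to the points $F$ and $Y^*-Y_0$, gives $\ip{N'(F),W_{t-1}-Y^*}\ge\nu-\Delta_0$. Hence
\[
\|\widehat W_t-Y^*\|^2\le d_{t-1}-2\xi(\nu-\Delta_0)+4r\xi^2\le d_{t-1}+\frac{24\nu\Delta_0-18\nu^2}{K}.
\]
By parts (a) and (c) of the same lemma,
\[
\Delta(\widehat W_t-Y^*)\le\Delta(W_{t-1}-Y^*)+4r\xi\le\tfrac52\nu+2\Delta_0.
\]
So the left-hand side of \eqref{eq:anchor} exceeds $d_{t-1}$ by at most
\[
\frac{-\frac{11}{2}\nu^2+44\nu\Delta_0+8\Delta_0^2}{K}\le\frac{96\Delta_0^2}{K},
\]
which proves the claim.

Every run thus satisfies $h_{t+1}\le(1-\eta_t)h_t+\beta\eta_t^2(d_{t-1}-d_t+\Xi)$, with $d_0=\|Y_0-Y^*\|^2$. Lemma \ref{lem:rec} in the appendix turns this recursion into \eqref{eq:main}.
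\end{proof}

To obtain Theorem \ref{thm:main}, take $r=\rank(X^*)$, so that $\Delta=N$ and $K\ge k/11$. Then apply Lemma \ref{lem:N}(b), and choose $J$ with $4^{2-J}\kappa^2C\le\beta D^2$. If $C$ and $D$ are unknown, the choice $J=\lceil T/\kappa\rceil$ makes the term containing $C$ decay exponentially.

\begin{remark}
Rule (P) uses neither $r$ nor $\sigma$, so its bound holds for all admissible values at once. In particular, for $r=0$ we have $\Delta\equiv\|X^*\|_{\nuc}$. The method therefore converges for every $k\ge1$, even if the rank of $X^*$ has been underestimated.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} with rule (P) also holds when $\mY$ is accessible only through linear minimization, as in \cite{GKS}. Following \cite{LZ}, solve \eqref{eq:prox} by the conditional gradient method until its duality gap is at most $\lambda_t\zeta$. This takes $O(1+D^2/\zeta)$ linear minimizations \cite[Theorem 2]{Jaggi}. The right-hand side of \eqref{eq:vi} becomes $\lambda_t\zeta$, which adds $2\zeta$ to $\Xi$. Choose $T\ge J\lceil4\kappa\rceil$ for which \eqref{eq:main} is at most $\varepsilon$, and let $\zeta=\varepsilon T/\beta$. The error is then at most $9\varepsilon$ after at most $2T$ SVDs. The number of linear minimizations is $O(T+\beta D^2/\varepsilon)$, whose leading term is the same as in \cite{GKS}.
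\end{remark}

We turn to Theorem \ref{thm:set}. Assume that $r=\rank(X^*)$, $k\ge11r$ and $\sigma>0$. Let $p$ be the smallest integer with
\[
p\ge2^{11}\kappa\qquad\text{and}\qquad\frac{p}{1+\ln p}\ge\frac{2^{18}\kappa}{\gamma^2\sigma^2K}.
\]
The method works in \emph{stages}. A stage receives a feasible point $(\bar X,\bar Y)$, with sum $\bar Z$, and a positive number $H\ge f(\bar X,\bar Y)-f^*$. Writing $\Lambda_t=\sum_{i\le t}\eta_i$, its step-sizes are
\begin{equation}\label{eq:steps}
\eta_1=\dots=\eta_p=\frac cp,\qquad\eta_{t+1}=\min\Big\{\frac{\Lambda_t}{p},\sqrt{c\Lambda_t}\Big\}\ \ (t\ge p),\qquad c:=\min\Big\{\frac{\gamma\sqrt{\alpha H}}{60\beta},\frac1{12\kappa^2}\Big\}.
\end{equation}
The stage starts at $(\bar X,\bar Y)$ with $W_0=\bar Y$ and $S_0=0$. At the current point $(X,Y)$, with sum $Z$, it takes one of two kinds of steps.
\begin{itemize}
\item If $\ip{\nabla g(Z),Z-\bar Z}\le H/4$, it takes a \emph{regular step}, namely the next iteration of Algorithm \ref{alg} with rule (L).
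\item Otherwise it takes a \emph{correction step}, which adds $\frac1{48\kappa}(\bar X-X,\bar Y-Y)$ to $(X,Y)$ and does not advance the counter $t$.
\end{itemize}
The stage ends when $\Lambda_t\ge3$, or when more than $768\kappa$ corrections have been made. It returns the visited point with the smallest objective value. Every step-size used is at most $\sqrt{3c}\le1/(2\kappa)$, as Algorithm \ref{alg} requires. The purpose of the corrections is to prevent cancellation in the sum $S_t$.

\begin{theorem}\label{thm:setfull}
Let $\RX=\iota_{\mX}$ and $\RY=\iota_{\mY}$, where $\mY$ is $\gamma$-strongly convex. Let $r=\rank(X^*)$, $k\ge11r$, $\sigma>0$ and $\chi=\kappa(1+1/(\gamma^2\sigma^2k))$. Perform successive stages with $H=C,C/2,C/4,\ldots$ For every $\varepsilon\in(0,C]$, a point of error at most $\varepsilon$ is found within
\[
O\left(\Big(\frac{\beta^2}{\alpha\gamma^2\varepsilon}\Big)^{1/4}+\chi\log^2(2\chi)\log\frac{2C}{\varepsilon}\right)
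\]
steps, where the implied constant is absolute. Each step uses one evaluation of $g$ and $\nabla g$, at most one linear minimization over $\mY$, and at most one rank-$k$ SVD.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:steps} in the appendix, a stage has $O(p\ln p+c^{-1/2})$ steps, including the corrections. Here $p=O(\chi\log(2\chi))$ and $c^{-1/2}=O(\kappa+(\beta^2/(\alpha\gamma^2H))^{1/4})$. Summing over the stages with $H>\varepsilon$ gives the stated bound, provided that each stage returns a point of error at most $H/2$.

Suppose, to the contrary, that all points visited in some stage have error greater than $H/2$. Let $h_i$ denote the error at the point from which the $i$th regular step is taken, and put $b_t=\ip{S_t,Y^*-W_t}$. By \eqref{eq:scset},
\begin{equation}\label{eq:b}
b_t\ge\frac\gamma2\|S_t\|\,\|W_t-Y^*\|^2\ge0.
\end{equation}
When $t$ regular steps have been taken and the current point has error $h$, define
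\[
\Psi:=h+b_t+\sum_{i\le t}\Big(\eta_ih_i+\frac{\|G_i-\nabla_i\|^2}{16\beta}\Big).
\]
All terms are nonnegative, and initially $\Psi\le H$. We bound the change of $\Psi$ in one step, assuming that $\Psi\le2H$ before it.

\emph{Correction steps.} Since $Z^*$ minimizes $g$ over $\mX+\mY$, strong convexity gives $\|\bar Z-Z^*\|^2\le2H/\alpha$ and $\|Z-Z^*\|^2\le4H/\alpha$. Hence $\|Z-\bar Z\|^2\le12H/\alpha$. By smoothness, a correction decreases $h$, and thus $\Psi$, by at least
\[
\frac{1}{48\kappa}\cdot\frac H4-\frac{6\kappa H}{(48\kappa)^2}=\frac{H}{384\kappa}.
\]

\emph{Regular steps.} From $\eta_tG_t=S_t-S_{t-1}$ and \eqref{eq:scset},
\begin{align*}
\eta_t\ip{G_t,W_t-Y^*}&=b_{t-1}-b_t-\ip{S_{t-1},W_t-W_{t-1}}\\
&\le b_{t-1}-b_t-\frac\gamma2\|S_{t-1}\|\,\|W_t-W_{t-1}\|^2.
\end{align*}
From the definition of $G_t$,
\[
\frac{\|G_t-\nabla_t\|^2}{16\beta}\le\frac{\beta\eta_t^2}{2}\big(\|V_t+W_t-Z_t\|^2+\|W_t-W_{t-1}\|^2\big).
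\]
Together with Proposition \ref{prop}, these show that the $t$th regular step increases $\Psi$ by at most
\begin{equation}\label{eq:inc}
\Big(\frac32\beta\eta_t^2-\frac\gamma2\|S_{t-1}\|\Big)\|W_t-W_{t-1}\|^2+\frac{2\beta\eta_t^2}{K}N(W_{t-1}-Y^*)^2.
\end{equation}

For $t\le p$ we use $N(W_{t-1}-Y^*)^2\le4rD^2$, $K\ge r$ and $D\le2/\gamma$. They bound \eqref{eq:inc} by $38\beta\eta_t^2/\gamma^2$. The first $p$ regular steps therefore contribute at most $38\beta c^2/(p\gamma^2)\le H/2$.

Now consider regular step $t+1$, where $t\ge p$. For every $i\le t$, convexity and the test that preceded step $i$ give
\[
\ip{\nabla_i,\bar Z-Z^*}=\ip{\nabla_i,Z_i-Z^*}-\ip{\nabla_i,Z_i-\bar Z}\ge h_i-H/4>H/4.
\]
As $\|\bar Z-Z^*\|\le\sqrt{2H/\alpha}$, it follows that $\|\sum_{i\le t}\eta_i\nabla_i\|\ge\Lambda_t\sqrt{\alpha H/32}$. On the other hand, $\Psi\le2H$ implies $\sum_{i\le t}\|G_i-\nabla_i\|^2\le32\beta H$, and Lemma \ref{lem:steps} gives $\sum_{i\le t}\eta_i^2\le\Lambda_t^2/p$. By the Cauchy--Schwarz inequality,
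\[
\Big\|\sum_{i\le t}\eta_i(G_i-\nabla_i)\Big\|\le\Lambda_t\sqrt{32\beta H/p}\le\Lambda_t\sqrt{\alpha H}/8.
\]
Since $1/\sqrt{32}-1/8>1/20$, we conclude that
\[
\|S_t\|\ge\Lambda_t\sqrt{\alpha H}/20.
\]
This has two consequences. First, $\frac32\beta\eta_{t+1}^2\le\frac32\beta c\Lambda_t\le\frac\gamma2\|S_t\|$, so the first term of \eqref{eq:inc} is nonpositive at step $t+1$. Second, \eqref{eq:b} and $b_t\le2H$ give $\|W_t-Y^*\|^2\le80\sqrt{H/\alpha}/(\gamma\Lambda_t)$. We now use the quadratic bound $N(E)\le\|E\|^2/\sigma$. It shows that step $t+1$ increases $\Psi$ by at most
\[
\frac{12800\,\kappa H}{\gamma^2\sigma^2K}\Big(\frac{\eta_{t+1}}{\Lambda_t}\Big)^2.
\]
By Lemma \ref{lem:steps} and the choice of $p$, the sum of these quantities over all $t\ge p$ is at most $76800H/2^{18}<H/2$.

\emph{Conclusion.} By induction on the steps, $\Psi\le2H-jH/(384\kappa)$ throughout the stage, where $j$ counts the corrections made so far. Since $\Psi\ge0$, we always have $j\le768\kappa$, so the stage ends with $\Lambda_t\ge3$. At that moment $\Psi>H/2+\Lambda_tH/2\ge2H$, which is a contradiction.
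\end{proof}

\begin{remark}
A lower bound $\sigma$ need not be known. One may run a copy of the method for each guess $\sigma=2^{-j}$, $j\ge1$, give it a fraction $1/(2j^2)$ of the steps, and return the best point. All iterates are feasible, so the rate is still $O(1/t^4)$, with a constant that depends on the first valid guess.
\end{remark}

Theorem \ref{thm:reg} follows by restarting Theorem \ref{thm:mainfull}. Its complete form is as follows.

\begin{theorem}
Let $\RY$ be $\delta$-strongly convex, $r=\rank(X^*)\ge1$, $k\ge106r$ and $\sigma>0$. For every $\varepsilon\in(0,C]$, restarts of Algorithm \ref{alg} with rule (A) find a point of error at most $\varepsilon$ in
\[
O\left(\Big(\kappa+\sqrt{\frac\beta\delta}\Big)\log\frac{2C}\varepsilon+\frac{\beta r}{\delta k}\log\Big(2+\frac{C}{r\delta\sigma^2}\Big)\right)
\]
iterations.
\end{theorem}
\begin{proof}
Suppose that the current point has error at most $H$, and take it as $(X_0,Y_0)$. Strong convexity of $\RY$ gives $\|Y_0-Y^*\|^2\le2H/\delta$. By Lemma \ref{lem:N}(b),
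\[
\Delta(Y_0-Y^*)^2\le\frac{8H}{\delta}\min\Big\{r,\frac{H}{\delta\sigma^2}\Big\}.
\]
So the bound \eqref{eq:main} with $J=0$ is at most $H/2$ for some
\[
T=O\Big(\kappa+\sqrt{\frac\beta\delta}+\frac{\beta}{\delta k}\min\Big\{r,\frac{H}{\delta\sigma^2}\Big\}\Big).
\]
Sum this over the values $H=C,C/2,\ldots$ that exceed $\varepsilon$. The last term decreases geometrically once $H\le r\delta\sigma^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $g(Z)=\frac12\|Z-M\|^2$, $\RX=\iota_{\mX}$ and $\RY=\iota_{\mY}$. A method knows $M$, $\tau$ and one point of $\mY$. It makes at most $q$ queries, each a projection onto $\mY$ or a linear minimization over $\mY$, and returns a feasible pair $(X,Y)$. All other computation is free. The dimension of the hard instance may depend on $q$ and on the other parameters.

\begin{theorem}\label{thm:lowerfull}
Fix $q$, $D>0$ and a deterministic method.
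\begin{enumerate}
\item[(i)] There is an instance with $\mathrm{diam}(\mY)\le D$ and with a rank-one optimal $X^*$ of arbitrarily large norm, on which the error is at least $D^2/(256(q+2)^2)$.
\item[(ii)] Let $r\ge1$ and $\sigma\ge D/(2\sqrt r)$, and suppose that the output always satisfies $\rank(X)\le\bar r$. There is an instance with $\mathrm{diam}(\mY)\le D$, $\rank(X^*)=r$ and $\sigma_r(X^*)=\sigma$, on which the error is at least $D^4/(512\sigma^2(\bar r+r))$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lower} follows by taking $q=t$ and $\bar r=kt$, replacing $\sigma$ with $\max\{\sigma,D/(2\sqrt r)\}$, and multiplying $g$ by $\beta$. Part (i) adapts the chain construction for proximal oracles of \cite{WS}. Part (ii) combines the usual rank lower bound for conditional gradient methods \cite{Jaggi} with a hidden low-rank solution.

\begin{proof}
(i) Let $\ell=q+1$. By scaling we may assume that $D=2\sqrt{\ell+1}$. We work with $2\times(2\ell+2)$ matrices, and let $\mathcal{L}$ be the subspace of those whose first column is zero. Let $A_0,\dots,A_\ell\in\mathcal{L}$ be orthonormal and supported on the first row. Let $B_0,\dots,B_\ell\in\mathcal{L}$ be orthonormal and supported on the second row. The matrices
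\[
F_0=A_0+B_0,\qquad F_i=A_i+B_i-A_{i-1}+B_{i-1}\quad(1\le i\le\ell)
\]
are mutually orthogonal. Define
\[
\mathcal{A}=\{Y\in\mathcal{L}:\ \ip{Y,F_0}=1,\ \ip{Y,F_i}=0\text{ for }i\ge1\},\qquad\mY=\{Y\in\mathcal{A}:\|Y\|^2\le\ell+1\}.
\]
Let $M=ae_1e_1^\top$ and $\tau=\sqrt{a^2+\ell+1}$, where $a$ is so large that $\tau-a\le1/(4\sqrt\ell)$. Then $Y^*=\sum_iA_i$ lies in $\mY$, and $X^*=M-Y^*$ has rank one and nuclear norm $\tau$. Hence $f^*=0$.

The set $\mY$ is a ball in $\mathcal{A}$ with center $F_0/2$, which is the point given to the method. The answer to a query is thus determined by the projection of the query onto $\mathcal{A}$. We treat the output $Y$ as query number $\ell$. Fix $A_0,B_0$ in advance. When query $i$ arrives, choose $A_i,B_i$ orthogonal to the earlier ones and to queries $1,\dots,i$. Query $i$ is then orthogonal to every $F_j$ with $j>i$, so it can be answered using only the matrices already chosen.

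The output $Y\in\mY$ is orthogonal to $A_\ell$ and $B_\ell$. Since $\sum_iF_i=A_\ell+B_\ell+2\sum_{i<\ell}B_i$, the unit-norm matrix $B=\ell^{-1/2}\sum_{i<\ell}B_i$ satisfies $\ip{Y,B}=1/(2\sqrt\ell)$. The matrix $S=e_1e_1^\top-B$ has orthonormal rows, and therefore
\[
\sqrt2\,\|M-X-Y\|\ge\ip{S,M-Y}-\|X\|_{\nuc}\ge a+\frac1{2\sqrt\ell}-\tau\ge\frac1{4\sqrt\ell}.
\]
The error is at least $1/(64\ell)=D^2/(256\ell(\ell+1))$.
\medskip

(ii) Put $\nu=D^2/(4\sigma)$ and $\rho=\nu/(8\sqrt{\bar r+r})$. The condition on $\sigma$ gives $\nu\le r\sigma$ and $\rho\le D/16$. Choose $\vartheta$ with $\sin^2\vartheta=\nu/(r\sigma)$. For a large integer $d$, let $e_0,\dots,e_d$ be the standard basis of $\mathbb{R}^{d+1}$. For $1\le j\le d$ let $u_j=e_0\cos\vartheta+e_j\sin\vartheta$, and define
\[
X^{(j)}=\sigma\,u_ju_j^\top\otimes I_r,\qquad X^{(0)}=\sigma\cos^2\vartheta\;e_0e_0^\top\otimes I_r,\qquad E_j=X^{(j)}-X^{(0)},\qquad F=\frac{\nu}{r(d+1)}I.
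\]
The $E_j$ are mutually orthogonal, $\Tr E_j=\Tr F=\nu$, and $\|E_j\|^2\le2\sigma\nu=D^2/2$. Take $d$ so large that $\|F\|\le\rho/2$ and $d>2(q+1)D^2/\rho^2$.

Let $\mathcal{B}$ be the set of traceless matrices of norm at most $\rho$. Instance $j$ is
\[
\mY_j=\mathrm{conv}\big(\mathcal{B}\cup\{F-E_j\}\big),\qquad\tau=r\sigma,\qquad M=X^{(0)}+F+\nu I.
\]
The diameter of $\mY_j$ is at most $D/\sqrt2+3\rho/2\le D$. Up to an additive constant, the objective at a feasible pair equals
\begin{equation}\label{eq:gap}
\tfrac12\|X+Y-X^{(0)}-F\|^2+\nu(\tau-\Tr X).
\end{equation}
Both terms are nonnegative and vanish at $(X^{(j)},F-E_j)$. This pair is therefore optimal, and \eqref{eq:gap} is the error.

Give the method the point $0$ and answer its queries as if the set were $\mathcal{B}$. Let $A$ be the traceless part of a query or of the output $Y$. By Bessel's inequality, at most $2D^2/\rho^2$ indices $j$ satisfy $|\ip{A,E_j}|>\rho\|A\|/2$. So there is an index $j$ with $|\ip{A,F-E_j}|\le\rho\|A\|$ for all of these matrices $A$. Consequently
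\begin{equation}\label{eq:hide}
|\ip{A,W}|\le\rho\|A\|\qquad\text{for all }W\in\mY_j.
\end{equation}
For $A\neq0$, a linear minimization was answered by $-\rho A/\|A\|$. A projection was answered by $A$ if $\|A\|\le\rho$, and by $\rho A/\|A\|$ otherwise. By \eqref{eq:hide}, all answers are also correct for $\mY_j$. The output is thus feasible for instance $j$, and \eqref{eq:hide} with $A=W=Y$ gives $\|Y\|\le\rho$.

If $\tau-\Tr X\ge\nu/2$, then \eqref{eq:gap} is at least $\nu^2/2$. Otherwise $X-X^{(0)}$ has trace at least $\nu/2$ and rank at most $\bar r+r$, so $\|X-X^{(0)}\|\ge\nu/(2\sqrt{\bar r+r})=4\rho$. The norm in \eqref{eq:gap} is then at least $2\rho$. In both cases the error is at least $2\rho^2=D^4/(512\sigma^2(\bar r+r))$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:rec}
Suppose that each run in Theorem \ref{thm:mainfull} satisfies
\[
h_{t+1}\le(1-\eta_t)h_t+\beta\eta_t^2(d_{t-1}-d_t+\Xi),
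\]
where $h_t,d_t,\Xi\ge0$, and $d_0$ and $\Xi$ are the same in all runs. Then the final error is at most $(4^{2-J}\kappa^2C+6\beta d_0)/T^2+4\beta\Xi/T$.
\end{lemma}
\begin{proof}
Let $a_t=t+4\kappa-1$, so that $\eta_t=2/a_t$ and $a_t^2(1-\eta_t)\le a_{t-1}^2$. Multiplying the recursion by $a_t^2$ and summing gives
\begin{equation}\label{eq:run}
a_t^2h_{t+1}\le a_0^2h_1+4\beta d_0+4\beta t\,\Xi.
\end{equation}
For $t=\lceil4\kappa\rceil$ we have $a_t\ge2a_0$ and $a_t^2\ge4a_0t$. A short run therefore satisfies
\[
a_0^2h_{t+1}\le\tfrac14a_0^2h_1+\beta d_0+\beta a_0\Xi.
\]
Hence the last run starts with $a_0^2h_1\le4^{-J}a_0^2C+\frac43\beta(d_0+a_0\Xi)$. Applying \eqref{eq:run} to it gives
\[
a_T^2h_{T+1}\le4^{-J}a_0^2C+6\beta d_0+4\beta a_T\Xi.
\]
The claim follows from $a_0\le4\kappa$ and $a_T\ge T$.
\end{proof}

\begin{lemma}\label{lem:steps}
The sequence \eqref{eq:steps} satisfies
\[
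\sum_{i\le t}\eta_i^2\le\frac{\Lambda_t^2}{p}\quad(t\ge p),\qquad\sum_{t\ge p}\Big(\frac{\eta_{t+1}}{\Lambda_t}\Big)^2\le\frac{6(1+\ln p)}{p}.
\]
Moreover, the first $t$ with $\Lambda_t\ge3$ is at most $p+4p\ln p+10/\sqrt c$.
\end{lemma}
\begin{proof}
We have $\Lambda_p=c$ and $\eta_{p+1}=c/p$, so the step-sizes are nondecreasing. For $t\ge p$ and $i\le t$ it follows that $\eta_i\le\eta_{t+1}\le\Lambda_t/p$, which gives the first inequality.

Let $\varphi(x)=\min\{1/p,\sqrt{c/x}\}$. For $t\ge p$ we have $\Lambda_{t+1}=(1+\varphi(\Lambda_t))\Lambda_t\le2\Lambda_t$. On the interval $[\Lambda_t,\Lambda_{t+1}]$ we therefore have $\varphi(\Lambda_t)/\sqrt2\le\varphi(x)\le\varphi(\Lambda_t)$, and so
\[
\varphi(\Lambda_t)^2\le3\int_{\Lambda_t}^{\Lambda_{t+1}}\frac{\varphi(x)}{x}\,dx,\qquad1\le2\int_{\Lambda_t}^{\Lambda_{t+1}}\frac{dx}{x\varphi(x)}.
\]
Splitting the range of integration at $x=cp^2$ gives
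\[
\int_c^\infty\frac{\varphi(x)}{x}\,dx=\frac{2(1+\ln p)}{p},\qquad\int_c^6\frac{dx}{x\varphi(x)}\le2p\ln p+2\sqrt{6/c}.
\]
Summing over $t$ proves the two remaining claims, because the first $\Lambda_t$ that reaches $3$ is at most $6$.
\end{proof}

\end{document}
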